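# Convergence of Lyapunov control of finite-dimensional quantum systems: a proof by time averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang, Dong and Petersen base their rapid Lyapunov control methods on one convergence theorem: a fidelity-based feedback steers every pure state not orthogonal to a target eigenstate to that eigenstate, which is isolated in the invariant set. This paper proves it from the fact that the derivative of a bounded function has zero time average. No invariance principle, Barbalat lemma, commutator series or Vandermonde matrix is used. We assume a non-degenerate internal Hamiltonian, direct coupling of the target to every other level, and a strict sign condition on the feedback. Levels placed symmetrically about the target must also be distinguishable by the controls. The original proof tacitly needs the last two assumptions, and its printed statement is false if they are simply omitted. We determine exactly when that statement holds and prove it in all those cases. We then deduce the convergence of approximate bang-bang control and, for two-level systems, of switching control.

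*Key words:* quantum systems; Lyapunov control; time averaging; switching control

## 1 Introduction

Preparing an eigenstate is a basic problem of quantum control. Lyapunov methods address it with explicit control fields, chosen so that a measure of the distance to the target never increases [2–5]. Such fields are instances of the damping feedback of Jurdjevic and Quinn [6]. The main mathematical task is to show that the distance tends to zero. Kuang, Dong and Petersen [1] do this in their Theorem 3, from which they derive the convergence of both their switching and their approximate bang-bang controls.

Earlier proofs of results of this type have two stages. First, the LaSalle invariance principle, or the Barbalat lemma in non-autonomous settings, reduces the problem to motions on which the control vanishes; see the survey [7]. These motions are then classified by separating their frequencies. In [1,5], this is done with repeated commutators and Vandermonde matrices. The shortest route we know uses the linear independence of exponentials, which Nersesyan [8] obtains by a time average along the uncontrolled motion. For a closely related feedback, Mirrahimi, Rouchon and Turinici [3] showed that convergence is governed by controllability of the linearized system. The invariance principle can also be avoided, at the cost of constructing a strict Lyapunov function [9,10].

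In this paper, we take the time average along the controlled trajectory itself, and the first stage disappears. The only tool is the one behind the classical virial theorem: the derivative of a bounded function has zero mean. Applied to the Lyapunov function, it shows that the controls vanish on average. Applied to products of two entries of the density matrix, it then shows that $F(1-F)$ vanishes on average, where $F$ is the fidelity. Since $F$ is monotone, convergence follows. The description of the invariant set becomes a consequence of convergence.

The statement printed in [1] needs two corrections. Its conditions on the feedback admit the zero control. Also, its Vandermonde argument needs the *squares* of the transition frequencies to the target to be distinct, whereas only the frequencies are assumed distinct. Theorem 1 below covers every case in which that argument is valid. Proposition 3 settles all remaining cases of the printed statement, by a proof or a counterexample. The contribution of this paper is the proof; the feedback laws and the type of criterion come from the works above.

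Section 2 fixes the model and the assumptions. Section 3 proves the convergence theorem and shows that its assumptions are sharp. Sections 4 and 5 apply it to switching control and to approximate bang-bang control. Section 6 gives examples, and Section 7 concludes.

**Notation**

- $A_{ab}$: the $(a,b)$ entry of the matrix $A$;
- $[A,B]$: the commutator $AB-BA$;
- $a^*$, $\Im(a)$: the conjugate and the imaginary part of $a\in\mathbb C$;
- $O(|u|)$: a function of time whose modulus is at most a constant times $\sum_k|u_k(t)|$;
- $g$ has *zero mean*: $\frac1t\int_0^t g(s)\,ds\to0$ as $t\to\infty$.

## 2 System model and assumptions

Consider the $N$-level closed system
$$
\dot\rho=-i\Big[H_0+\sum_{k=1}^m u_k(t)H_k,\ \rho\Big],\tag{1}
$$
where $H_0=\mathrm{diag}[\lambda_1,\dots,\lambda_N]$ is real, the $H_k$ are Hermitian and the controls $u_k$ are real. Write $|\lambda_a\rangle$ for the $a$-th basis vector and $\omega_{ab}=\lambda_a-\lambda_b$. The target is $\rho_f=|\lambda_f\rangle\langle\lambda_f|$, and the fidelity is $F=\mathrm{tr}(\rho\rho_f)=\rho_{ff}$. The initial state is pure. Since the evolution is unitary, $\rho^2=\rho$ and $|\rho_{ab}|\le1$ at all times.

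The conditions imposed in [1] are non-degeneracy and direct coupling:
$$
\lambda_1,\dots,\lambda_N\ \text{are distinct};\tag{2}
$$
$$
\text{for each } j\ne f,\ \text{there is a } k \text{ with } (H_k)_{fj}\neq0.\tag{3}
$$

For $j\ne f$, call $l$ the *mirror* of $j$ if $\omega_{lf}=-\omega_{jf}$. By (2), a level has at most one mirror. We use the following form of (3):
$$
\begin{gathered}
\text{for each } j\ne f,\ \text{some } B=\textstyle\sum_kc_kH_k\ (c_k\in\mathbb C)\ \text{satisfies}\\
B_{fj}\ne0,\quad\text{and}\quad B_{lf}=0\ \text{ if } j \text{ has a mirror } l.
\end{gathered}\tag{4}
$$

When there are no mirrors, as the proof in [1] requires, **(4) is the same as (3)**, and one may take $B=H_k$. In general, (4) is the Hautus controllability test for the linearization of (1) at $\rho_f$, in line with [3]. We do not use this interpretation, nor the controllability of (1), which is assumed in [1].

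## 3 Lyapunov control and convergence

### 3.1 Control design

Following [1], let $P$ be diagonal, with $f$-th entry $p_f\geq 0$ and all other diagonal entries equal to $p>p_f$. With $\delta=p-p_f$, the Lyapunov function is
$$
V=\mathrm{tr}(P\rho)=p-\delta F.
$$
By (1), $\dot V=\sum_ku_kT_k$, where
$$
T_k=\mathrm{tr}(-i\rho[P,H_k])=i\delta\sum_{l\ne f}\big((H_k)_{fl}\,\rho_{lf}-(H_k)_{lf}\,\rho_{fl}\big).\tag{5}
$$
The control law is
$$
u_k=f_k(T_k),\qquad f_k\ \text{continuous},\qquad xf_k(x)<0\ \text{ for } x\neq0.\tag{6}
$$
Thus $f_k(0)=0$, $-\dot V=\sum_k|u_kT_k|$, and $F$ is non-decreasing. Closed-loop solutions are bounded and exist for all $t\ge0$. They are unique for the continuously differentiable $f_k$ of [1], but we do not need uniqueness.

Let $E$ be the set of pure states from which a closed-loop solution with constant $V$ starts. This is the largest invariant set of pure states in $\{\dot V=0\}$, denoted $E(\rho_0)$ in [1].

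### 3.2 Convergence to the target state

Functions with zero mean form a vector space. This space contains $\dot g$ for every bounded $C^1$ function $g$, because $(g(t)-g(0))/t\to0$. If it contains $|h|$, it also contains the product of $h$ with any bounded continuous function.

**Theorem 1** (cf. [1, Theorem 3]). *Consider the system (1) under Conditions (2) and (4), with the control law (6). Every solution starting from a pure state with $F(0)>0$ converges to $\rho_f$. Moreover,*
$$
E=\{\rho_f\}\cup\{\rho\ \text{pure}:\rho_{ff}=0\},
$$
*so $\rho_f$ is isolated in $E$.*

**Proof.** *Step 1: $|T_k|$ and $|u_k|$ have zero mean.* Since $V$ is bounded, $-\dot V=\sum_k|u_kT_k|$ has zero mean. Let $R$ be a bound for $|T_k|$ and let $\varepsilon>0$. By (6), $|xf_k(x)|$ is bounded away from zero on the compact set $\{|x|\le R:\ |x|+|f_k(x)|\ge\varepsilon\}$. Hence, for some constant $C_\varepsilon$,
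$$
|T_k|+|u_k|\le\varepsilon+C_\varepsilon|u_kT_k|.
$$
Average over $[0,t]$, let $t\to\infty$, and then let $\varepsilon\to0$.

*Step 2: oscillating products have zero mean.* By (1), $\dot\rho_{ab}=-i\omega_{ab}\rho_{ab}+O(|u|)$. The bounded function $g=\rho_{ab}\rho_{cd}$ therefore satisfies
$$
\dot g=-i(\omega_{ab}+\omega_{cd})\,g+O(|u|).
$$
Both $\dot g$ and the last term have zero mean. So $g$ has zero mean whenever its *frequency* $\omega_{ab}+\omega_{cd}$ is nonzero.

*Step 3: $|\rho_{jf}|^2$ has zero mean for $j\neq f$.* Take $B=\sum_kc_kH_k$ from (4). By (5),
$$
\frac{\rho_{fj}}{i\delta}\sum_kc_kT_k=\sum_{l\ne f}B_{fl}\,\rho_{lf}\rho_{fj}-\sum_{l\ne f}B_{lf}\,\rho_{fl}\rho_{fj}.
$$
The left side has zero mean by Step 1. In the first sum on the right, the frequency is $\lambda_l-\lambda_j$, which vanishes only for $l=j$. In the second, it is $-\omega_{lf}-\omega_{jf}$, which vanishes only when $l$ is the mirror of $j$, and then $B_{lf}=0$. By Step 2, the one remaining term $B_{fj}|\rho_{jf}|^2$ has zero mean, and $B_{fj}\ne0$.

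*Conclusion.* Since $\rho^2=\rho$,
$$
F(1-F)=\sum_{j\ne f}|\rho_{jf}|^2,\tag{7}
$$
so $F(1-F)$ has zero mean. But $F$ increases to a limit $F_\infty\geq F(0)>0$, so this mean is $F_\infty(1-F_\infty)$. Thus $F_\infty=1$, and $\mathrm{tr}\big((\rho-\rho_f)^2\big)=2(1-F)\to0$.

In particular, $F$ can be constant only at the values $0$ and $1$. Conversely, the free evolution preserves $F$. If $F\in\{0,1\}$, it has $T_k\equiv0$ by (5) and (7), so it is a closed-loop solution. This identifies $E$. ∎

States orthogonal to the target need a preliminary pulse.

**Corollary 2** (cf. [1, Theorem 4]). *Assume (2) and (4), and let the initial state be pure. Apply any control on $[0,t_0]$ such that $\rho(t_0)\notin E$, and use (6) afterwards. Then $\rho(t)\to\rho_f$.*

**Proof.** The description of $E$ gives $F(t_0)>0$, so Theorem 1 applies from time $t_0$. ∎

### 3.3 Sharpness of the assumptions

This subsection is not needed for Theorem 1 or its applications. It deals with the literal statement in [1], which asks only that $xf_k(x)\le0$. Call the channel $k$ *active* if there is no neighbourhood of $0$ on which $f_k$ vanishes identically. Under (6), every channel is active.

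**Proposition 3.** *Assume (2), and let $u_k=f_k(T_k)$ with $f_k$ continuous and $xf_k(x)\le0$. If (4) holds with combinations $B$ of the active $H_k$ only, then the conclusions of Theorem 1 hold. Otherwise, there are solutions with constant $F<1$ arbitrarily close to $\rho_f$, so both convergence and isolation fail.*

**Proof.** *Sufficiency.* The argument of Step 1, applied to the set $\{|x|\le R:|f_k(x)|\ge\varepsilon\}$, shows that every $|u_k|$ has zero mean. The rest of the proof is unchanged once we show that $|T_k|$ has zero mean for active $k$.

Step 2 also applies to the single entries $\rho_{lf}$ and $\rho_{fl}$ with $l\neq f$. By (5), $T_k$ therefore has zero mean. Suppose that $f_k$ is nonzero at arbitrarily small positive points; the negative case is symmetric. Then
$$
\Phi(x)=\int_0^x|sf_k(s)|\,ds
$$
is non-decreasing, and positive for $x>0$. The derivative of $\Phi(T_k(t))$ is $|u_kT_k|\,\dot T_k$. It is integrable, because $\dot T_k$ is bounded and $|u_kT_k|\le-\dot V$. Hence $\Phi(T_k(t))$ has a limit. A positive limit would eventually keep $T_k$ above a positive constant, contradicting its zero mean. Thus $\max(T_k,0)\to0$, and $|T_k|=2\max(T_k,0)-T_k$ has zero mean.

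*Necessity.* Suppose that the condition fails at $j$. If $j$ has no mirror, then $(H_k)_{fj}=0$ for all active $k$, and we put $v=|\lambda_j\rangle$. If $j$ has a mirror $l$, then on the span of the active $H_k$ the functional $B\mapsto B_{fj}$ vanishes wherever $B\mapsto B_{lf}$ does. So there is $\mu\in\mathbb C$ with $(H_k)_{fj}=\mu(H_k)_{lf}$ for all active $k$, and we put $v=|\lambda_j\rangle+\mu^*|\lambda_l\rangle$.

Let $s>0$, and let the normalization of $|\lambda_f\rangle+sv$ evolve freely. In both cases, (5) gives, for active $k$,
$$
T_k=-\frac{2\delta s}{1+s^2\|v\|^2}\,\Im(w+w^*)=0,\qquad w=(H_k)_{fj}e^{-i\omega_{jf}t}.
$$
For inactive $k$, $T_k\to0$ uniformly in time as $s\to0$, so $f_k(T_k)\equiv0$ for small $s$. The free evolution is then a closed-loop solution, with $F\equiv(1+s^2\|v\|^2)^{-1}$. ∎

## 4 Switching Lyapunov control of two-level systems

Let $N=2$, $m=1$, $f=1$ and
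$$
\omega=\omega_{12}>0,\qquad H_1=\begin{bmatrix}0&r\\ r^*&0\end{bmatrix},\qquad r\neq0.
$$
Write $u=u_1$. The Bloch coordinates $x+iy=2r^*\rho_{12}/|r|$ and $z=2F-1$ lie on the unit sphere and satisfy
$$
\dot x=\omega y,\qquad \dot y=-\omega x+2|r|uz,\qquad \dot z=-2|r|uy.\tag{8}
$$
Since $T_1=\delta|r|y$, the bang-bang law of [11] with strength $S>0$ is
$$
u=-S\,\mathrm{sgn}\,y,\qquad \mathrm{sgn}\,0=0.\tag{9}
$$
A solution is an absolutely continuous curve satisfying the equations almost everywhere. Along any solution of (8)–(9), $z$ is non-decreasing. The description of the motion by half-turns used below, including the threshold angle, is due to Wang, Hou, Yi, Dong and Petersen [12].

### 4.1 Breakdown of bang-bang control

Define $\Omega>0$ and $\alpha\in(0,\pi/2)$ by $\omega=\Omega\cos\alpha$ and $2|r|S=\Omega\sin\alpha$. Let $\theta=\arccos z$. The oscillation condition of [1] is
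$$
T_1=0,\qquad \rho_{12}\ne0,\qquad \frac{|r|(\rho_{11}-\rho_{22})}{|\rho_{12}|}\ge\frac{\omega}{S}.\tag{10}
$$
Since $2|\rho_{12}|=\sin\theta$, it says that $y=0$ and $0<\theta\le\alpha$.

For $u\equiv S$, (8) is a rotation at angular speed $\Omega$ about $(\sin\alpha,0,\cos\alpha)$, and $\ddot y=-\Omega^2y$. Starting from $(\sin\varphi,0,\cos\varphi)$, we get
$$
y(t)=-\sin(\varphi-\alpha)\sin\Omega t.
$$
This motion obeys (9) exactly when
$$
\varphi\in(\alpha,\alpha+\pi)\pmod{2\pi}.\tag{11}
$$
It then returns to $y=0$ after time $\pi/\Omega$, at the angle $2\alpha-\varphi$. Call such a half-turn an *arc*. By the symmetry $(x,y,u)\mapsto(-x,-y,-u)$, an arc with $u=-S$ is possible exactly when $-\varphi$ satisfies (11). Every excursion of a solution away from the plane $y=0$ follows an arc.

**Theorem 4** (cf. [1, Section 4.1]). *If (10) holds at time $t_0$, then (8)–(9) has no solution from that state on any interval $[t_0,t_0+\varepsilon]$ with $\varepsilon>0$. In particular, none of the control values $0,\pm S$ can be held for a positive time.*

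**Proof.** A solution would keep $\theta\le\alpha$. By (11), no arc starts at an angle with $|\varphi|\le\alpha$. Hence $y\equiv0$ and $u\equiv0$. Then (8) gives $x\equiv0$, contradicting $\rho_{12}(t_0)\ne0$. ∎

This is the failure that [1] describes as an oscillation with infinitesimal period.

### 4.2 Convergence of switching control

The switching law of [1] uses (9) until (10) first holds. From then on it uses $u=-K_1T_1$ with $K_1=S/(\delta|r|)$, that is, $u=-Sy$.

**Theorem 5** (cf. [1, Section 4.3]). *Consider the two-level system (8) under the switching law.*

i) *From every pure state with $F(0)>0$, a solution exists for all $t\ge0$, and every solution converges to $\rho_f$.*

ii) *The only solutions with constant $V$ are the equilibria $\rho_f$ and $|\lambda_2\rangle\langle\lambda_2|$.*

iii) *If $F(0)=0$, the pulse $u=S\sin(\omega_{21}t)$ gives $F(t')>0$ for some arbitrarily small $t'>0$. Starting the switching law at any such $t'$ gives convergence to $\rho_f$.*

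**Proof.** i) Since $\ddot y=-\Omega^2y$ while $y\neq0$, the state reaches $y=0$ within time $\pi/\Omega$. Also, $\theta<\pi$ throughout.

At a zero of $y$ with $\theta>\alpha$, the control $S\,\mathrm{sgn}\,x$ gives an arc by (11), so the solution can be continued. Every continuation begins with an arc. Indeed, $y$ cannot stay zero because $x\neq0$, and arcs cannot accumulate because each lasts $\pi/\Omega$.

Assign to each arc its starting angle $\varphi\in(\alpha,\alpha+\pi)$, after applying the symmetry if $u=-S$. Its final angle $2\alpha-\varphi$ violates (11). The next arc, if there is one, therefore has the opposite control and the assigned angle $\varphi-2\alpha$. So there are at most $\lceil\pi/(2\alpha)\rceil$ arcs, after which $y=0$ and $\theta\le\alpha$.

If $\theta=0$, the state is $\rho_f$ and stays there. Otherwise the switch occurs, and Theorem 1 applies, because a two-level system has no mirrors.

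ii) By i), a constant $F$ must equal $0$ or $1$. Both poles are equilibria with $u=0$.

iii) If $F\equiv0$ on an interval, then $x=y=0$ and $z=-1$ there, and (8) forces $u\equiv0$. The pulse vanishes on no interval, so the required times $t'$ exist. Now apply i). ∎

## 5 Approximate bang-bang Lyapunov control

For $N$-level systems, the two approximate bang-bang laws of [1] can be written as
$$
u_k=-S_k\tanh\frac{\gamma_kT_k}{2},\qquad\qquad u_k=-\frac{S_kT_k}{|T_k|+\eta_k},
$$
with $S_k,\gamma_k,\eta_k>0$. Both satisfy (6). Under (2) and (4), Theorem 1 therefore gives convergence from every pure state with $F(0)>0$, for all values of the parameters. Corollary 2 covers the other pure states after a pulse that leaves $E$.

## 6 Examples

### 6.1 Systems without mirror levels

The three systems simulated in [1] satisfy (2) and (3). Their transition frequencies $\omega_{jf}$ are $\{-0.4\}$, $\{-0.3,\,0.6\}$ and $\{-10,-20,-30\}$, respectively. None has a mirror pair, so Theorem 1 applies to all three. More generally, there are no mirrors when the target is the highest or the lowest level.

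### 6.2 A controllable system with mirror levels

Take $f=2$ and
$$
H_0=\mathrm{diag}[-1,0,1],\qquad H_1=\begin{bmatrix}1&1&0\\1&0&1\\0&1&0\end{bmatrix}.
$$
Conditions (2) and (3) hold, but (4) fails.

The system is controllable. To see this, let $e_{ab}$ denote the matrix units. The complex Lie algebra generated by $H_0$ and $H_1$ contains the components $e_{11}$, $e_{12}+e_{23}$ and $e_{21}+e_{32}$ of $H_1$ in the eigenspaces of $[H_0,\cdot\,]$. Commuting the last two with $e_{11}$ gives $e_{12}$ and $e_{21}$, and hence also $e_{23}$ and $e_{32}$. Together with $e_{11}$, these generate all $3\times3$ matrices.

Now start from the pure state whose entries all equal $1/3$. Along the free evolution,
$$
T_1=-\tfrac{2\delta}{3}\,\Im(e^{it}+e^{-it})=0.
$$
The standard feedback $u_1=-K_1T_1$ thus never acts, and $F\equiv1/3$. So (4) cannot be replaced by (3), even for controllable systems with linear feedback.

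## 7 Conclusions

We have proved the convergence theorem of [1] by averaging the derivative of the Lyapunov function and the derivatives of products of two matrix entries. For a non-degenerate internal Hamiltonian and a feedback with strict sign, Condition (4) is necessary and sufficient for convergence from all pure states not orthogonal to the target. It reduces to direct coupling when no two levels are symmetric about the target. Convergence of the approximate bang-bang laws follows at once, and convergence of the two-level switching law follows after counting half-turns.
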